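\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Qad}{\mathbb{Q}_{ad}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof of the optimality conditions for pointwise tracking control of a fractional, semilinear PDE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the results of Ot\'arola and Salgado on box-constrained, Tikhonov-regularized pointwise tracking for a semilinear equation with the spectral fractional Laplacian $(-\Delta)^s$, $s\in(1/2,1)$, on a convex polygon. The nonlinearity is monotone and has a locally Lipschitz second derivative. We obtain existence of optimal controls, first order conditions, and necessary and sufficient second order conditions, under the original hypotheses. One maximum norm inequality handles the state, linearized, and adjoint equations. One exact identity gives the second order expansion of the cost, without differentiating the control-to-state map. Quadratic growth then follows by minimizing a single weakly continuous function.
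\end{abstract}

\noindent\textbf{Key words.} Optimal control, spectral fractional Laplacian, pointwise tracking, Dirac measures, maximum principle, second order optimality conditions.

\smallskip
\noindent\textbf{MSC codes.} 35R06, 35R11, 49J20, 49K20.

\section{Introduction}

The purpose of this paper is to simplify the analysis, due to Ot\'arola and Salgado \cite{OS}, of the following control problem. The data are a bounded, convex polygon $\Omega\subset\R^2$, an order $s\in(\tfrac12,1)$, a finite set $\cD\subset\Omega$, target values $\{u_z\}_{z\in\cD}\subset\R$, a weight $\alpha>0$, a source $f\in L^2(\Omega)$, and real numbers $a<b$. One minimizes
\begin{equation}\label{eq:cost}
 J(u,q)\coloneqq\frac12\sum_{z\in\cD}|u(z)-u_z|^2+\frac\alpha2\|q\|_{L^2(\Omega)}^2
\end{equation}
over all pairs $(u,q)$ such that
\begin{equation}\label{eq:state}
 (-\Delta)^s u+\fa(\cdot,u)=f+q\quad\text{in }\Omega
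\end{equation}
and
\begin{equation}\label{eq:Qad}
 q\in\Qad\coloneqq\{v\in L^2(\Omega): a\le v\le b\ \text{a.e.\ in }\Omega\}.
\end{equation}
Here $(-\Delta)^s$ is the spectral fractional Laplacian. The function $\fa$ is nondecreasing and locally Lipschitz in $u$, with $\fa(\cdot,0)\in L^2(\Omega)$. For the optimality conditions it must also have a locally bounded and locally Lipschitz second derivative. Section~\ref{sub:assumptions} has the precise hypotheses.

Two features make the problem delicate: it need not be convex, and its adjoint equation is driven by Dirac measures. The main theorem of \cite{OS} concerns a control that satisfies the first order conditions. It states that, if the second derivative of the reduced cost is positive in every nonzero critical direction, then the cost grows quadratically near this control in $L^2(\Omega)$. This is Theorem~\ref{thm:sufficient} below. We also reprove the existence theorem and the first and second order necessary conditions of \cite{OS}, each under its original hypotheses.

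For the classical Laplacian, pointwise tracking was studied in \cite{CGY,BDE,BMV} for linear equations and in \cite{AFO} for semilinear ones. A bilinear variant appears in \cite{OQS}. For the spectral fractional Laplacian, the linear pointwise tracking problem is treated in \cite{OSmeasure}, and semilinear problems with distributed observation in \cite{AW}. Second order conditions for nonmonotone equations with the classical Laplacian, where there may be no control-to-state map, were recently obtained in \cite{Vexler}.

The proof in \cite{OS} has four stages. The state equation is solved with the Browder--Minty theorem and the $L^\infty$ bound of \cite{APW}, which rests on Stampacchia's iteration. The adjoint equation is solved with the inf-sup theory of \cite{OSmeasure} and the method of continuity. The control-to-state map is differentiated twice by the implicit function theorem, and the dependence of the adjoint and linearized states on the control is estimated. Finally, quadratic growth is proved by contradiction. Abstract second order theorems \cite{BS,CT,CW} can replace the last stage, but the differentiability and compactness properties that they assume must still be verified.

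Our proof uses none of these tools. It has three steps.
\begin{enumerate}
\item If $(-\Delta)^sv+\beta=g$ and $\beta v\ge0$, then $\|v\|_{L^\infty(\Omega)}\le2\|(-\Delta)^{-s}g\|_{L^\infty(\Omega)}$. This inequality supplies the a priori bounds, the Lipschitz estimate, the compactness, and the regularity of the adjoint state.
\item The adjoint equation at one control is tested with the difference of two states. The result is an exact formula for the increment of the cost, and hence a second order expansion with a cubic remainder.
\item The larger of the first and second order terms defines a positive, weakly continuous function on a weakly compact set. Its minimum gives the growth constant.
\end{enumerate}
Apart from textbook functional analysis, we rely only on two classical facts about the Dirichlet Laplacian, stated in Section~\ref{sub:laplacian}.

The devices in these steps have precedents; what we contribute is their combination into a shorter proof. Maximum principles for sub-Markovian operators were applied to monotone equations by Brezis and Strauss \cite{BrS}, and the semigroup approach to fractional powers is developed in \cite{ST}. Solving equations with measure data by transposition is Stampacchia's method \cite{Stampacchia}; see \cite{GV} for a fractional version. Expanding the cost with the adjoint state of the reference control is common in optimal control; see, for instance, \cite{BBS}. Corollary~\ref{cor:C2} is a case of the converse Taylor theorem \cite{Johanis}. The third step is a direct version of the usual argument for Legendre forms \cite{Hestenes,BS}, in the spirit of Finsler's lemma \cite{Finsler}.

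The paper is arranged as follows. Section~\ref{sec:notation} fixes the setting and proves the maximum norm inequality. Sections~\ref{sec:measures} and~\ref{sec:semilinear} apply it to linear equations with measure data and to the state equation. Section~\ref{sec:control} contains the existence theorem, the expansion of the cost, and the optimality conditions.

\section{Notation and preliminaries}\label{sec:notation}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega)$. The space $C_0(\bar\Omega)$ consists of the continuous functions on $\bar\Omega$ that are zero on $\partial\Omega$. Its dual is the space $\mathcal M(\Omega)$ of finite Radon measures, with pairing $\langle\cdot,\cdot\rangle$. The projection of $\R$ onto a closed interval $I$ is $\Pi_I$. The symbol $\lesssim$ denotes an inequality up to a multiplicative constant.

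\subsection{The spectral fractional Laplacian}\label{sub:laplacian}

Let $0<\lambda_1\le\lambda_2\le\cdots$ be the Dirichlet eigenvalues of $-\Delta$ in $\Omega$, and let $\{\varphi_k\}_{k\ge1}$ be a corresponding orthonormal basis of $L^2(\Omega)$. With $w_k\coloneqq(w,\varphi_k)$, set, for $r\ge0$,
\[
 \|w\|_{\HH^r(\Omega)}^2\coloneqq\sum_{k}\lambda_k^r w_k^2,
 \qquad
 \HH^r(\Omega)\coloneqq\{w\in L^2(\Omega):\|w\|_{\HH^r(\Omega)}<\infty\}.
\]
The fractional Laplacian and the heat semigroup are
\[
 Aw=(-\Delta)^sw\coloneqq\sum_k\lambda_k^sw_k\varphi_k,
 \qquad
 P_tw\coloneqq\sum_ke^{-\lambda_kt}w_k\varphi_k .
\]
The operator $A$ is self-adjoint in $L^2(\Omega)$ with domain $\HH^{2s}(\Omega)$, and it is bounded below by $\lambda_1^s$.

The two classical facts that we use are the following.
\begin{itemize}
\item Since $\Omega$ is convex, $\varphi_k\in H^2(\Omega)\cap H_0^1(\Omega)\subset C_0(\bar\Omega)$ \cite[Theorem 3.2.1.2]{Grisvard}.
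\item $P_t$ has an integral kernel satisfying $0\le k_t(x,y)\le(4\pi t)^{-1}e^{-|x-y|^2/(4t)}$ \cite[Example 2.1.8]{Davies}.
\end{itemize}
The Gaussian has unit mass and $L^2(\R^2)$ norm $(8\pi t)^{-1/2}$. Hence, for $w\in L^2(\Omega)$ and constants $M\ge0$,
\begin{equation}\label{eq:heat}
 w\le M\ \implies\ P_tw\le M,
 \qquad\text{and}\qquad
 \|P_tw\|_\infty\le t^{-1/2}\|w\|.
\end{equation}

The next embedding is standard. We prove it for completeness.

\begin{proposition}[embedding]\label{pro:embedding}
If $r>1$, then $\HH^r(\Omega)\hookrightarrow C_0(\bar\Omega)$ compactly. In particular, since $2s>1$, the operator $A^{-1}:L^2(\Omega)\to C_0(\bar\Omega)$ is compact.
\end{proposition}
\begin{proof}
Let $w$ be a finite combination of the $\varphi_k$ with $k\ge N$, and put $g\coloneqq\sum_k\lambda_k^{r/2}w_k\varphi_k$. Then $w=\Gamma(r/2)^{-1}\int_0^\infty t^{r/2-1}P_tg\dd t$. By \eqref{eq:heat}, $\|P_tg\|_\infty\lesssim t^{-1/2}\|P_{t/2}g\|\le t^{-1/2}e^{-\lambda_Nt/2}\|g\|$. Integration in $t$ gives
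\[
 \|w\|_\infty\lesssim\lambda_N^{(1-r)/2}\|w\|_{\HH^r(\Omega)} .
\]
Thus eigenfunction expansions of elements of $\HH^r(\Omega)$ converge uniformly, and the embedding is a norm limit of operators of finite rank.
\end{proof}

All our estimates for PDEs come from the following inequality.

\begin{lemma}[maximum norm inequality]\label{lem:max}
Let $v\in\HH^{2s}(\Omega)$ and $\beta,g\in L^2(\Omega)$ satisfy $Av+\beta=g$ and $\beta v\ge0$ a.e.\ in $\Omega$. Then
\[
 \|v\|_\infty\le2\|A^{-1}g\|_\infty .
\]
\end{lemma}
\begin{proof}
Put $M\coloneqq\|A^{-1}g\|_\infty$, $w\coloneqq v-A^{-1}g$, and $\psi\coloneqq\max\{w-M,0\}$. Where $\psi>0$ we have $v>0$, and so $Aw=-\beta\le0$. Therefore $(Aw,\psi)\le0$.

The function $w-\psi=\min\{w,M\}$ is at most $M$, and it equals $M$ where $\psi>0$. By \eqref{eq:heat}, $((I-P_t)(w-\psi),\psi)\ge0$. Consequently,
\[
 ((I-P_t)w,\psi)\ge((I-P_t)\psi,\psi)\ge(1-e^{-\lambda_1t})\|\psi\|^2 .
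\]
We integrate this inequality in $t$, using
\[
 \lambda^s=\frac{s}{\Gamma(1-s)}\int_0^\infty(1-e^{-\lambda t})\,t^{-1-s}\dd t,\qquad\lambda>0.
\]
Termwise integration of the left-hand side is allowed because $\sum_k\lambda_k^s|w_k\psi_k|<\infty$. We obtain $\lambda_1^s\|\psi\|^2\le(Aw,\psi)\le0$. Hence $w\le M$ and $v\le2M$. The same argument applies to $(-v,-\beta,-g)$.
\end{proof}

\subsection{Assumptions on the nonlinearity}\label{sub:assumptions}

We use two hypotheses on $\fa:\Omega\times\R\to\R$. The constants $C_\fm$ do not depend on $x$, and subscripts $u$ denote derivatives in the second variable.
\begin{enumerate}
\item[(H.1)] $\fa$ is a Carath\'eodory function with $\fa(\cdot,0)\in L^2(\Omega)$. For a.e.\ $x$, the function $\fa(x,\cdot)$ is nondecreasing and, for every $\fm>0$, it is $C_\fm$-Lipschitz on $[-\fm,\fm]$.
\item[(H.2)] For a.e.\ $x$, the function $\fa(x,\cdot)$ is of class $C^2$ and, for every $\fm>0$, $\fa_{uu}(x,\cdot)$ is bounded by $C_\fm$ and $C_\fm$-Lipschitz on $[-\fm,\fm]$.
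\end{enumerate}
Hypothesis (H.1) is the one under which \cite{OS} proves existence. Together, (H.1) and (H.2) amount to (A.1)--(A.3) of \cite{OS} with $\fa(\cdot,0)\in L^2(\Omega)$, which is the setting of all the optimality conditions there.

\section{Linear fractional PDEs with measure data}\label{sec:measures}

Let $0\le c\in L^\infty(\Omega)$. The operator $L\coloneqq A+c$ is self-adjoint on $\HH^{2s}(\Omega)$ and bounded below by $\lambda_1^s$, so it maps $\HH^{2s}(\Omega)$ bijectively onto $L^2(\Omega)$. Lemma~\ref{lem:max} with $\beta=cv$ gives
\begin{equation}\label{eq:linear}
 \|L^{-1}w\|_\infty\le2\|A^{-1}w\|_\infty\lesssim\|w\|\qquad\forall w\in L^2(\Omega),
\end{equation}
with a constant independent of $c$. Since $A^{-1}$ is compact, $L^{-1}$ maps weakly convergent sequences to uniformly convergent ones.

Fix $\theta\in(1-s,s)$, so that $s-\theta>0$ and $1<s+\theta<2s$. For $\nu\in\mathcal M(\Omega)$, the equation $Lp=\nu$ is formulated in \cite{OS,OSmeasure} as
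\begin{equation}\label{eq:weak-measure}
 p\in\HH^{s-\theta}(\Omega):\qquad
 \sum_k\lambda_k^sp_kv_k+(cp,v)=\langle\nu,v\rangle\qquad\forall v\in\HH^{s+\theta}(\Omega).
\end{equation}

\begin{theorem}[well-posedness]\label{thm:measure}
Let $0\le c\in L^\infty(\Omega)$ and $\nu\in\mathcal M(\Omega)$. Problem \eqref{eq:weak-measure} has exactly one solution. It satisfies
\begin{equation}\label{eq:transposed}
 (p,Lv)=\langle\nu,v\rangle\qquad\forall v\in\HH^{2s}(\Omega),
\end{equation}
and $\|p\|_{\HH^{s-\theta}(\Omega)}\lesssim\|\nu\|_{\mathcal M(\Omega)}$, with a constant that depends only on $s$, $\theta$, and $\Omega$.
\end{theorem}
\begin{proof}
By \eqref{eq:linear}, the functional $w\mapsto\langle\nu,L^{-1}w\rangle$ is bounded on $L^2(\Omega)$. Its Riesz representative $p$ is the only solution of \eqref{eq:transposed} in $L^2(\Omega)$. Moreover, \eqref{eq:linear} and Proposition~\ref{pro:embedding} give
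\[
 (p,w)\lesssim\|\nu\|_{\mathcal M(\Omega)}\|A^{-1}w\|_{\HH^{s+\theta}(\Omega)}\qquad\forall w\in L^2(\Omega).
\]
For $w=\sum_{k\le N}\lambda_k^{s-\theta}p_k\varphi_k$, both $(p,w)$ and $\|A^{-1}w\|^2_{\HH^{s+\theta}(\Omega)}$ equal $\sum_{k\le N}\lambda_k^{s-\theta}p_k^2$. Letting $N\uparrow\infty$ proves the bound on $p$.

Finally, \eqref{eq:weak-measure} and \eqref{eq:transposed} are equivalent for functions in $\HH^{s-\theta}(\Omega)$. Indeed, they coincide for $v$ in the dense subspace $\HH^{2s}(\Omega)$ of $\HH^{s+\theta}(\Omega)$, and both sides of \eqref{eq:weak-measure} are continuous in $v\in\HH^{s+\theta}(\Omega)$.
\end{proof}

\section{Semilinear fractional PDEs}\label{sec:semilinear}

The same inequality settles the state equation.

\begin{theorem}[well-posedness and Lipschitz property]\label{thm:state}
Assume {\rm(H.1)}. For every $g\in L^2(\Omega)$ there is exactly one $u\in\HH^{2s}(\Omega)$ with $Au+\fa(\cdot,u)=g$. The solutions $u_1,u_2$ with data $g_1,g_2$ satisfy
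\begin{equation}\label{eq:lipschitz}
 \|u_1-u_2\|_\infty\le2\|A^{-1}(g_1-g_2)\|_\infty\lesssim\|g_1-g_2\|.
\end{equation}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:max} with $v=u_1-u_2$ and $\beta=\fa(\cdot,u_1)-\fa(\cdot,u_2)$ gives \eqref{eq:lipschitz}, and hence uniqueness.

For existence, we subtract $\fa(\cdot,0)$ from $\fa$ and $g$, and so assume that $\fa(\cdot,0)=0$. Take $\fm>2\|A^{-1}g\|_\infty$ and set $\tilde\fa(x,t)\coloneqq\fa(x,\Pi_{[-\fm,\fm]}t)$. This function is nondecreasing and $C_\fm$-Lipschitz in $t$, so $t\mapsto C_\fm t-\tilde\fa(x,t)$ is also $C_\fm$-Lipschitz. Therefore
\[
 v\mapsto(A+C_\fm)^{-1}\bigl(g+C_\fm v-\tilde\fa(\cdot,v)\bigr)
\]
is a contraction of $L^2(\Omega)$, with constant $C_\fm/(C_\fm+\lambda_1^s)$. Its fixed point $u$ lies in $\HH^{2s}(\Omega)$ and solves $Au+\tilde\fa(\cdot,u)=g$. Since $\tilde\fa(\cdot,u)u\ge0$, Lemma~\ref{lem:max} gives $\|u\|_\infty<\fm$. Thus $\tilde\fa(\cdot,u)=\fa(\cdot,u)$.
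\end{proof}

In \cite{OS} the equation is understood in the weak sense:
\[
 u\in\HH^s(\Omega):\qquad\sum_k\lambda_k^su_kv_k+\int_\Omega\fa(\cdot,u)v\dd x=(g,v)\qquad\forall v\in\HH^s(\Omega).
\]
The two notions agree. The solution $u$ of Theorem~\ref{thm:state} is a weak solution. If $\tilde u$ is another one, subtracting the equations and taking $v=u-\tilde u$ gives $\|u-\tilde u\|^2_{\HH^s(\Omega)}\le0$ by monotonicity.

\section{The optimal control problem}\label{sec:control}

Assume (H.1). For $q\in L^2(\Omega)$, let $\cS q\in\HH^{2s}(\Omega)\subset C_0(\bar\Omega)$ be the solution of \eqref{eq:state}, and define the reduced cost $j(q)\coloneqq J(\cS q,q)$. Problem \eqref{eq:cost}--\eqref{eq:Qad} is the minimization of $j$ over $\Qad$. We call $\bar q\in\Qad$ \emph{locally optimal} if it minimizes $j$ over the intersection of $\Qad$ with some $L^2(\Omega)$ ball centered at $\bar q$.

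\subsection{Existence of solutions}

\begin{theorem}[existence]\label{thm:existence}
If {\rm(H.1)} holds, then $j$ attains its minimum on $\Qad$.
\end{theorem}
\begin{proof}
The set $\Qad$ is nonempty, bounded, closed, and convex, so some minimizing sequence $\{q_n\}$ converges weakly to some $\bar q\in\Qad$. By \eqref{eq:lipschitz} and the compactness of $A^{-1}$, $\cS q_n\to\cS\bar q$ uniformly. Since the norm is weakly lower semicontinuous, $j(\bar q)\le\liminf_n j(q_n)$.
\end{proof}

\subsection{First order optimality conditions}

From now on we assume both (H.1) and (H.2).

\subsubsection{The adjoint problem}

Let $q\in L^2(\Omega)$ and $u=\cS q$. The coefficient $\fa_u(\cdot,u)$ is bounded and nonnegative, so Section~\ref{sec:measures} applies to $L_q\coloneqq A+\fa_u(\cdot,u)$. The \emph{linearized state} in the direction $h\in L^2(\Omega)$ is $\phi_h\coloneqq L_q^{-1}h$. The \emph{adjoint state} $p$ is the solution of \eqref{eq:weak-measure} with $c=\fa_u(\cdot,u)$ and $\nu=\sum_{z\in\cD}(u(z)-u_z)\delta_z$. By \eqref{eq:transposed},
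\begin{equation}\label{eq:adjoint}
 (p,L_qv)=\sum_{z\in\cD}(u(z)-u_z)\,v(z)\qquad\forall v\in\HH^{2s}(\Omega).
\end{equation}
We define $d_q\coloneqq p+\alpha q$ and, for $h,w\in L^2(\Omega)$,
\begin{align*}
 K_q(h,w)&\coloneqq\sum_{z\in\cD}\phi_h(z)\phi_w(z)-\int_\Omega\fa_{uu}(\cdot,u)\,p\,\phi_h\phi_w\dd x,\\
 Q_q(h,w)&\coloneqq\alpha(h,w)+K_q(h,w).
\end{align*}
Since $\fa_{uu}(\cdot,u)p\in L^1(\Omega)$, estimate \eqref{eq:linear} shows that these symmetric bilinear forms are bounded. It also shows that $h\mapsto K_q(h,h)$ is weakly sequentially continuous, because $h_n\rightharpoonup h$ implies $\phi_{h_n}\to\phi_h$ uniformly.

\subsubsection{Expansion of the reduced cost}

All the optimality conditions follow from the next result.

\begin{theorem}[expansion of $j$]\label{thm:expansion}
Assume {\rm(H.1)} and {\rm(H.2)}. For every $R>0$ there is $\mathfrak C_R>0$ such that, whenever $\|q\|\le R$ and $\|h\|\le R$,
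\begin{equation}\label{eq:expansion}
 \Bigl|j(q+h)-j(q)-(d_q,h)-\tfrac12Q_q(h,h)\Bigr|\le\mathfrak C_R\|h\|^3 .
\end{equation}
\end{theorem}
\begin{proof}
Put $u\coloneqq\cS q$, $y\coloneqq\cS(q+h)-u\in\HH^{2s}(\Omega)$, and
\[
 \eta\coloneqq\fa(\cdot,u+y)-\fa(\cdot,u)-\fa_u(\cdot,u)y .
\]
Subtracting the two state equations gives $L_qy=h-\eta$. We expand the squares in \eqref{eq:cost} and use \eqref{eq:adjoint} with $v=y$. This yields the identity
\begin{equation}\label{eq:identity}
 j(q+h)-j(q)=(d_q,h)+\frac\alpha2\|h\|^2+\frac12\sum_{z\in\cD}y(z)^2-(p,\eta).
\end{equation}

In the rest of the proof, constants depend only on $R$ and the data. By \eqref{eq:lipschitz}, $\|u\|_\infty+\|u+y\|_\infty\lesssim1$, and then $\|p\|_{L^1(\Omega)}\lesssim1$ by Theorem~\ref{thm:measure}. By \eqref{eq:lipschitz} and \eqref{eq:linear}, $\|y\|_\infty+\|\phi_h\|_\infty\lesssim\|h\|$. Taylor's formula for $\fa(x,\cdot)$ and (H.2) thus give
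\[
 \|\eta\|_\infty\lesssim\|h\|^2,\qquad
 \bigl\|\eta-\tfrac12\fa_{uu}(\cdot,u)y^2\bigr\|_\infty\lesssim\|h\|^3 .
\]
Since $y-\phi_h=-L_q^{-1}\eta$, estimate \eqref{eq:linear} gives $\|y-\phi_h\|_\infty\lesssim\|h\|^2$, and hence $\|y^2-\phi_h^2\|_\infty\lesssim\|h\|^3$. In \eqref{eq:identity} we may therefore replace $y^2$ by $\phi_h^2$, and $\eta$ by $\frac12\fa_{uu}(\cdot,u)\phi_h^2$, with an error $O(\|h\|^3)$. This is \eqref{eq:expansion}.
\end{proof}

The following corollary is needed only to identify $d_q$ and $Q_q$ with the derivatives of $j$. It also recovers the formula and the Lipschitz estimate for $j''$ obtained in \cite{OS}.

\begin{corollary}[differentiability of $j$]\label{cor:C2}
Assume {\rm(H.1)} and {\rm(H.2)}. Then $j$ is of class $C^2$ on $L^2(\Omega)$, with $j'(q)=(d_q,\cdot)$ and $j''(q)=Q_q$. Moreover, $j''$ is Lipschitz on bounded sets.
\end{corollary}
\begin{proof}
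The formula for $j'$ is immediate from \eqref{eq:expansion}. Let $\|q\|\le R$ and $\|w\|=\|h\|\le R$. We expand $j(q+h+w)-j(q+h)$ once about $q+h$ and once about $q$, using \eqref{eq:expansion} with radius $2R$. Comparing the results gives
\[
 \Bigl|\bigl[(d_{q+h}-d_q,w)-Q_q(h,w)\bigr]+\tfrac12\bigl[Q_{q+h}(w,w)-Q_q(w,w)\bigr]\Bigr|\lesssim\|h\|^3 .
\]
The first bracket is odd in $w$ and the second is even, so each is $O(\|h\|^3)$. Taking the supremum over $w$ and using the symmetry of the forms, we obtain, in operator norms,
\[
 \|j'(q+h)-j'(q)-Q_q(h,\cdot)\|\lesssim\|h\|^2,\qquad\|Q_{q+h}-Q_q\|\lesssim\|h\|.\qedhere
\]
\end{proof}

\begin{theorem}[first order optimality conditions]\label{thm:first}
Assume {\rm(H.1)} and {\rm(H.2)}. If $\bar q\in\Qad$ is locally optimal and $\bar p\in\HH^{s-\theta}(\Omega)$ is its adjoint state, then
\begin{equation}\label{eq:VI}
 (\bar p+\alpha\bar q,\,q-\bar q)\ge0\qquad\forall q\in\Qad .
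\end{equation}
\end{theorem}
\begin{proof}
Take $h=t(q-\bar q)$ in \eqref{eq:expansion} at $\bar q$, divide by $t$, and let $t\downarrow0$.
\end{proof}

\subsection{Second order optimality conditions}

Let $\bar q\in\Qad$ and its adjoint state $\bar p$ satisfy \eqref{eq:VI}, and write $\bar d\coloneqq\bar p+\alpha\bar q$. The tangent cone and the cone of critical directions are
\begin{align*}
 T_{\bar q}&\coloneqq\{h\in L^2(\Omega):h\ge0\text{ a.e.\ on }\{\bar q=a\},\ h\le0\text{ a.e.\ on }\{\bar q=b\}\},\\
 C_{\bar q}&\coloneqq\{h\in T_{\bar q}:h=0\text{ a.e.\ on }\{\bar d\ne0\}\}.
\end{align*}
Note that $\Qad-\bar q\subset T_{\bar q}$. In \eqref{eq:VI}, choose $q=a$ on $\{\bar d>0\}$ and $q=b$ elsewhere. The integrand is then nonpositive, so it vanishes a.e. That is, $\bar q=a$ a.e.\ on $\{\bar d>0\}$ and $\bar q=b$ a.e.\ on $\{\bar d<0\}$. It follows that $\bar dh\ge0$ a.e.\ for every $h\in T_{\bar q}$, and hence
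\begin{equation}\label{eq:sign}
 (\bar d,h)\ge0\quad\forall h\in T_{\bar q},\qquad\text{with equality if and only if }h\in C_{\bar q}.
\end{equation}

\subsubsection{Necessary conditions}

The proof uses the polyhedricity of $\Qad$ in its usual form; compare \cite{Haraux,BS}.

\begin{theorem}[second order necessary conditions]\label{thm:necessary}
Assume {\rm(H.1)} and {\rm(H.2)}. If $\bar q\in\Qad$ is locally optimal, then $j''(\bar q)(h,h)\ge0$ for every $h\in C_{\bar q}$.
\end{theorem}
\begin{proof}
For $t>0$ put $h_t\coloneqq t^{-1}\bigl(\Pi_{[a,b]}(\bar q+th)-\bar q\bigr)$. Then $\bar q+th_t\in\Qad$ and $|h_t|\le|h|$; in particular, $\bar dh_t=0$ a.e. Since $h\in T_{\bar q}$, for a.e.\ $x$ we have $h_t(x)=h(x)$ once $t$ is small. By dominated convergence, $h_t\to h$ in $L^2(\Omega)$. For small $t$, local optimality and \eqref{eq:expansion} give
\[
 0\le2t^{-2}\bigl(j(\bar q+th_t)-j(\bar q)\bigr)=j''(\bar q)(h_t,h_t)+O(t).
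\]
It remains to let $t\downarrow0$.
\end{proof}

\subsubsection{Sufficient conditions}

We can now prove the main theorem of \cite{OS}.

\begin{theorem}[second order sufficient conditions]\label{thm:sufficient}
Assume {\rm(H.1)} and {\rm(H.2)}. Let $\bar q\in\Qad$ and its adjoint state $\bar p$ satisfy \eqref{eq:VI}, and suppose that
\[
 j''(\bar q)(h,h)>0\qquad\forall h\in C_{\bar q}\setminus\{0\}.
\]
Then there are $\mu>0$ and $\sigma>0$ such that
\[
 j(q)\ge j(\bar q)+\frac\mu2\|q-\bar q\|^2\qquad\text{for all }q\in\Qad\text{ with }\|q-\bar q\|\le\sigma .
\]
\end{theorem}
\begin{proof}
Write $K(e)\coloneqq K_{\bar q}(e,e)$. The set $B\coloneqq\{e\in T_{\bar q}:\|e\|\le1\}$ is bounded, closed, and convex, hence weakly sequentially compact. On $B$, consider the weakly sequentially continuous function
\[
 G(e)\coloneqq\max\{(\bar d,e),\ \alpha+K(e)\}.
\]
This function is positive. Indeed, by \eqref{eq:sign}, either $(\bar d,e)>0$ or $e\in C_{\bar q}$. In the second case,
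\[
 \alpha+K(e)=\alpha(1-\|e\|^2)+j''(\bar q)(e,e),
\]
which equals $\alpha$ if $e=0$ and is positive by hypothesis if $e\ne0$. Therefore $\gamma\coloneqq\min_BG>0$.

Let $\kappa\coloneqq\max_B|K|$, and let $\mathfrak C$ be the constant in \eqref{eq:expansion} for a ball that contains $\Qad$ and $\Qad-\bar q$. Set
\[
 \mu\coloneqq\frac\gamma2,\qquad\sigma\coloneqq\min\Bigl\{\frac{2\gamma}{\gamma+\kappa},\ \frac{\gamma}{4\mathfrak C}\Bigr\}.
\]
Take $q\in\Qad$ with $0<\rho\coloneqq\|q-\bar q\|\le\sigma$. Then $e\coloneqq(q-\bar q)/\rho$ is a unit vector in $B$, and \eqref{eq:expansion} gives
\[
 j(q)-j(\bar q)\ge\frac{\rho^2}{2}\Bigl[\frac2\rho(\bar d,e)+\alpha+K(e)\Bigr]-\mathfrak C\rho^3 .
\]
If $\alpha+K(e)\ge\gamma$, the bracket is at least $\gamma$ by \eqref{eq:sign}. Otherwise $(\bar d,e)\ge\gamma$, because $G(e)\ge\gamma$, and the bracket is at least $2\gamma/\rho-\kappa\ge\gamma$. In both cases,
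\[
 j(q)-j(\bar q)\ge\frac\gamma2\rho^2-\mathfrak C\rho^3\ge\frac\mu2\rho^2 .\qedhere
\]
\end{proof}

\end{document}
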